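# The cost of large $k$ in testing bounded-range $k$-submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris and Palit gave a tester for monotone $k$-submodularity of functions $f:[k+1]^n\to\{0,\dots,r\}$ that makes $\mathrm{poly}(n,1/\varepsilon,(kr)^{O(rk^2\log(r/\varepsilon))})$ queries, and asked for lower bounds. We prove one, for Hamming distance to functions with the same range. For $k\ge 8$, $n\ge r\ge r_0$ and $\varepsilon\le\varepsilon_0$, every adaptive two-sided tester makes at least
$$\min\left\{k^{\,c\min\{r,\,\log(1/\varepsilon)\}},\ \mathrm{tow}\big(c\,r\,\varepsilon^{-1/3}\big)\right\}$$
queries. Here $c,r_0,\varepsilon_0$ are absolute constants and $\mathrm{tow}(h)$ is a tower of $h$ twos. In particular, a query bound that does not depend on $k$ must be of tower type in $1/\varepsilon$, even when the dimension and the range are large absolute constants.

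We also give, for all $k\ge2$, a tester that makes $n\cdot k^{O(r)}\varepsilon^{-O(1)}$ queries and does not need monotonicity. At $\varepsilon=2^{-r}$, with $r\le n\le k^r$ and $8\le k\le\mathrm{tow}(2^{r/4})$, the query complexity is therefore $k^{\Theta(r)}$.

## 1 Introduction

A $k$-submodular function gives a value to each way of placing some of $n$ elements into $k$ parts. It is characterized by two local conditions, diminishing marginal gains and pairwise monotonicity [WŽ16]. The case $k=1$ is ordinary submodularity.

Haris and Palit [HP26] began the study of testing this property. Their only Hamming-distance tester for the full property applies to monotone functions with range $\{0,\dots,r\}$. Its query complexity is polynomial in $n$, but exponential in $r$ and in $k^2$. In contrast, their tester for diminishing marginal gains alone does not depend on $k$.

It is natural to hope that the dependence on $k$ is an artifact of the method. Their tester learns the whole function, and testing is often much cheaper than learning. We show that the dependence can be reduced to $k^{O(r)}$, that the exponent has the right order, and that removing $k$ from the bound costs at least a tower.

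### 1.1 Our Results

An *$\varepsilon$-tester* for a class $\mathcal C$ is a randomized algorithm with oracle access to $f:[k+1]^n\to\{0,\dots,r\}$. It accepts with probability at least $2/3$ if $f\in\mathcal C$. It rejects with probability at least $2/3$ if $f$ is *$\varepsilon$-far* from $\mathcal C$, meaning that $f$ differs from every member of $\mathcal C$ on at least an $\varepsilon$ fraction of the domain.

The *bounded-range classes* are the class of $k$-submodular functions with values in $\{0,\dots,r\}$ and its monotone subclass. Logarithms are base 2. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and round non-integer heights down.

**A lower bound.** Our main result applies to both bounded-range classes.

**Theorem 1.1.** *There are absolute constants $c,\varepsilon_0,r_0>0$ such that the following holds for all $k\ge8$, $n\ge r\ge r_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose an adaptive algorithm with oracle access to $f:[k+1]^n\to\{0,\dots,r\}$*

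1. *accepts with probability at least $2/3$ if $f$ is monotone $k$-submodular, and*
2. *rejects with probability at least $2/3$ if $f$ is $\varepsilon$-far from every nonnegative real-valued $k$-submodular function.*

*Then it makes at least $\min\{k^{c\min\{r,\log(1/\varepsilon)\}},\ \mathrm{tow}(cr\varepsilon^{-1/3})\}$ queries.*

Some restriction such as nonnegativity is necessary in item 2. Given any $f$ with this range, keep its values at points with no unassigned element, and put $-2rj^2$ at points with $j\ge1$ unassigned elements. The result is monotone $k$-submodular, and it is $\varepsilon$-close to $f$ once $k\ge n/\varepsilon$.

**An upper bound without monotonicity.** Haris and Palit also asked about non-monotone functions with bounded range. The next theorem covers them and lowers the exponent in the monotone case.

**Theorem 1.2.** *Let $k\ge2$ and $r\ge1$. Every class of $k$-submodular functions $[k+1]^n\to\{0,\dots,r\}$ has an $\varepsilon$-tester that makes $n\cdot k^{2r+1}\cdot 2^{O(r)}\varepsilon^{-O(1)}$ queries.*

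Substituting parameters into the two theorems gives the following.

**Corollary 1.3.** *For every $A\ge1$ there are constants $r_A,\varepsilon_A>0$ such that the following hold for both bounded-range classes and all $k\ge8$.*

1. *(Constant dimension and range.) For $n=r=r_A$ and $\varepsilon\le\varepsilon_A$, testing needs at least $\min\{k^A,\mathrm{tow}(\varepsilon^{-1/3})\}$ queries.*
2. *(Constant distance.) For $\varepsilon=\varepsilon_A$ and $n\ge r\ge r_A$, testing needs at least $\min\{k^A,\mathrm{tow}(r)\}$ queries.*
3. *(Matching exponents.) For $r\ge r_A$, $\varepsilon=2^{-r}$, $r\le n\le k^r$ and $k\le\mathrm{tow}(2^{r/4})$, the query complexity is $k^{\Theta(r)}$.*

Item 1 rules out every bound of the form $\mathrm{poly}(k)\cdot F(n,r,1/\varepsilon)$ in which $F$ is a tower of exponentials of fixed height. Item 3, with $n=k=r$, rules out $\mathrm{poly}(n,1/\varepsilon)\cdot(kr)^{o(r)}$.

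### 1.2 Prior Work

For $k=1$ and unbounded range, Seshadhri and Vondrák [SV14] gave a tester with $(1/\varepsilon)^{O(\sqrt n\log n)}$ queries. Palit and Yoshida [PY26] recently proved a $2^{\Omega(\sqrt n)}$ lower bound, using functions with superpolynomially many values. They record that no nontrivial lower bound is known for $k\ge2$, even in the monotone case. We follow them in hiding violations at collisions between random addresses and finishing with a birthday bound. Our construction and distance argument are different, since they must work in constant dimension and range.

The bounded-range tester of [HP26] extends the pseudo-DNF method of Raskhodnikova and Yaroslavtsev [RY13]. Theorem 1.2 instead adapts the decision-tree decompositions of submodular functions in [GHRU13, FKV13].

Testing complexities that grow arbitrarily fast in $1/\varepsilon$ are known for graph properties built for that purpose from infinite forbidden families [AS08]. In Corollary 1.3(1), the property is defined by inequalities on at most four values.

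Two ingredients of Section 3 are familiar from elsewhere. One is checking equality through an error-correcting code. The other is distributing the edges at a small set of an expander by Hall's theorem, as in the analysis of LP decoding [FMSSW07].

### 1.3 Technical Overview

**Rare entries that cannot be repaired.** We first work with $0/1$ tables subject to linear inequalities. Consider the table $N(u,u')=\mathbf 1[u\ne u']$ on a set of size $T$. If $T$ is constant, a small modification cannot erase its zeros, because they have constant density.

We show how protected zeros on a set of size $T$ protect the zeros on a set of size $2^{\Omega(T)}$. The protection is exact, so errors do not accumulate under iteration. After many steps we have zeros that are too rare to find but still cannot be erased. A final inequality forbids them.

**From inequalities to $k$-submodularity.** We encode any bounded-degree system of such inequalities in a function of small range. The encoding uses points with few assigned elements. These have negligible measure when $k$ is large, so it might seem that a repair could change them freely. We prove a pinning lemma showing that, for nonnegative functions, the fully assigned points determine most of them.

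### 1.4 Discussion and Open Problems

Theorem 1.1 is informative when $k$ grows or $\varepsilon$ shrinks. When both are fixed, it gives only a constant. We do not know whether the exponent of $k$ must be $\Omega(r)$ at a fixed $\varepsilon$. We have not optimized the height of the tower.

### 1.5 Organization

Section 2 gives definitions. Section 3 constructs the hard systems of inequalities, and Section 4 encodes them as functions. Sections 5 and 6 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

A point $X\in[k+1]^n$ gives each coordinate either a *label* in $[k]$ or the symbol $\bot=k+1$, meaning unassigned. It is *full* if $X\in[k]^n$, and $\emptyset$ denotes the point with nothing assigned. For $U\subseteq[n]$, the point $X_U$ agrees with $X$ on $U$ and is unassigned elsewhere. We write $X\preceq Y$ if $X=Y_U$ for some $U$.

If $X_e=\bot$, the *marginal gain* $\Delta_f(X,i,e)$ is the change in $f$ when coordinate $e$ receives label $i$. The function $f$ is *monotone* if all marginal gains are nonnegative.

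**Theorem 2.1** ([WŽ16]). *A function $f$ is $k$-submodular if and only if it satisfies both of the following.*

- ***Diminishing marginal gains.*** *$\Delta_f(X,i,e)\ge\Delta_f(Y,i,e)$ whenever $X\preceq Y$ and $Y_e=\bot$.*
- ***Pairwise monotonicity.*** *$\Delta_f(X,i,e)+\Delta_f(X,j,e)\ge0$ whenever $i\ne j$ and $X_e=\bot$.*

The first condition says that $U\mapsto f(Z_U)$ is submodular for every full $Z$. The second follows from monotonicity.

**Fact 2.2.** *Let $f$ be $k$-submodular, and suppose $\Delta_f(X,i,e)\le0$ and $\Delta_f(X,j,e)\le0$ with $i\ne j$. Then $\Delta_f(Y,i,e)=0$ for all $Y\succeq X$ with $Y_e=\bot$.*

*Proof.* At $Y$ both marginal gains are at most $0$, and their sum is at least $0$. ∎

**Definition 2.3** (System). A *system* consists of finitely many parts, tables and constraints.

- Each *part* $p$ has a finite ground set $\Omega_p$.
- Each *table* $v$ has a nonempty set $S_v$ of parts and is a function $v:\prod_{p\in S_v}\Omega_p\to\{0,1\}$.
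- Each *constraint* $\gamma$ is a nonempty set of tables, partitioned into $\gamma^+$ and $\gamma^-$. Let $P_\gamma=\bigcup_{v\in\gamma}S_v$. The constraint *holds* at $x\in\prod_{p\in P_\gamma}\Omega_p$ if $\sum_{v\in\gamma^+}v(x)\ge\sum_{v\in\gamma^-}v(x)$.

We require every part to occur in a table, and every table in a constraint. The *degree* of the system is the maximum degree of the graph joining each table to its parts and its constraints. The system is *satisfied* if all constraints hold at all tuples.

**Definition 2.4** (Repair). A *$\delta$-repair* discards at most a $\delta$ fraction of each part's ground set. It also replaces each table $v$ by a real-valued table $\tilde v$ that differs from $v$ on at most a $\delta$ fraction of entries. The new tables must satisfy all constraints at all tuples of retained elements.

## 3 Systems with rare violations and no repair

### 3.1 Setup

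**Lemma 3.1** (Codes). *If $T\ge2$ and $T'\ge1000\log T$, there are sets $Q(1),\dots,Q(2T)\subseteq[T']$ of size at least $0.45T'$ whose pairwise intersections have size at most $0.3T'$.*

*Proof.* Take independent uniformly random subsets. There are at most $4T^2$ conditions. By Hoeffding's inequality, each fails with probability at most $\exp(-T'/200)\le T^{-7}$. ∎

**Lemma 3.2** (Charging). *For every $T\ge2$ there are permutations $\pi_1,\dots,\pi_{400}$ of $[T]$ with the following property. Form the bipartite multigraph in which an edge of color $d$ joins left vertex $a$ to right vertex $\pi_d(a)$. Let $A$ be any set of at most $0.3T$ left vertices. Then each edge at $A$ can be charged to one of its endpoints so that every left vertex receives at most $20$ edges and every right vertex at most $140$.*

*Proof.* Marcus, Spielman and Srivastava [MSS18] show that for all $T$ and $D\ge3$, some sum of $D$ permutation matrices of order $T$ has second singular value at most $2\sqrt{D-1}$. Take $D=400$. By the expander mixing lemma, the number of edges between $A'\subseteq A$ and a set $B$ of right vertices is at most
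$$400|A'||B|/T+40\sqrt{|A'||B|}\le 20|A'|+140|B|.$$
This is Hall's condition for matching the edges at $A$ into $20$ copies of each left vertex and $140$ copies of each right vertex. ∎

Fix a power of two $T>2^{40}$. Let $T_0=T$, and let $T_{j+1}$ be the least power of two that is at least $1000\log T_j$. Stop at the first $t$ with $T_t\le2^{40}$. For $j<t$,
$$T_{j+1}\le2000\log T_j\le\sqrt{T_j}.\tag{1}$$
Moreover, for integers $h$,
$$T\le\mathrm{tow}(h)\quad\Longrightarrow\quad t+1\le h.\tag{2}$$
Indeed, (1) and induction give $T_j\le4000\,\mathrm{tow}(h-j)$ for $j\le\min\{t,h-3\}$, and $4000\,\mathrm{tow}(3)<2^{40}$.

For $j<t$, fix sets $Q_j(1),\dots,Q_j(2T_j)\subseteq[T_{j+1}]$ from Lemma 3.1. For $1\le j\le t$, fix permutations $\pi_{j,d}$ of $[T_j]$ from Lemma 3.2, and fix one charging for each admissible set $A$.

### 3.2 Construction

Let $s$ be a power of two, and let $R$ be an integer with $2\le R\le t+1\le Rs$. Given injections $\iota,\iota':[T]\to[2T]$, we define a system $\Sigma(\iota,\iota')$.

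**Parts.** There are $R$ *layers*, indexed cyclically by $\rho=0,\dots,R-1$. Each layer has a left part and a right part. Both have ground set $\Omega_\rho$, whose size is a power of two and at least $sT_\rho$.

For each *level* $j=0,\dots,t$, choose $V_j\subseteq\Omega_{j\bmod R}$ of density $1/s$, with the sets in one layer disjoint. Give the elements of $V_j$ *names* $\nu(u)\in[T_j]$, using every name equally often.

**Keys.** Let $i\in[400]$. For a left element $u$ and a right element $u'$ of level $j$, the *$i$-keys* are

- $\pi_{j,i}(\nu(u))$ and $\nu(u')$, respectively, if $j\ge1$;
- $\iota(\nu(u))$ and $\iota'(\nu(u'))$, respectively, if $j=0$.

The pair $(u,u')$ is *$i$-matched* if its elements have the same level and the same $i$-key. For a left or right element of level $j<t$ with $i$-key $a$, its *$i$-codeword* is $\{y\in V_{j+1}:\nu(y)\in Q_j(a)\}$. Every other element has the empty $i$-codeword.

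**Tables.** Below, $u,u'$ range over the left and right parts of a layer, and $y,y'$ over those of the next layer. Each layer has the following tables, for all $i,d\in[400]$.

- $N_i(u,u')$ is $0$ if $(u,u')$ is $i$-matched, and $1$ otherwise.
- $\phi_i(u,y)$ is $0$ if $y$ lies in the $i$-codeword of $u$, and $1$ otherwise. The table $\phi_i'(u',y)$ is defined in the same way from $u'$.
- $\lambda_{i,d}(u,u',y)$ and $\lambda'_{i,d}(u,u',y')$ record a charging. Suppose $u,u'$ have the same level $j<t$ and distinct $i$-keys $a,a'$. Take the charging for $Q_j(a)\cap Q_j(a')$ in the graph of level $j+1$. For $y\in V_{j+1}$, set $\lambda_{i,d}(u,u',y)=1$ if the left vertex $\nu(y)$ receives its edge of color $d$. Define $\lambda'_{i,d}$ in the same way from the right vertex $\nu(y')$. All other entries are $0$.

Layer $0$ also has the table $\chi(u)=\mathbf 1[u\in V_0]$.

**Constraints.** In every layer, for all $i,d$, we require
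$$\lambda_{i,d}(u,u',y)\ge0,\qquad\lambda'_{i,d}(u,u',y')\ge0,\tag{3}$$
$$\sum_d\lambda_{i,d}(u,u',y)\le20N_i(u,u'),\qquad\sum_d\lambda'_{i,d}(u,u',y')\le140N_i(u,u'),\tag{4}$$
$$\lambda_{i,d}(u,u',y)+\lambda'_{i,d}(u,u',y')+N_d(y,y')+\phi_i(u,y)+\phi'_i(u',y)\ge N_i(u,u').\tag{5}$$
Here $N_d(y,y')$ is a table of the next layer. In layer $0$ we also require
$$N_1(u,u')\ge\chi(u).\tag{6}$$

To fit Definition 2.3, replace each multiple of $N_i$ in (4) by a sum of copies of $N_i$, each constrained to be at most $N_i$. Every repair still satisfies (4). The degree of the system is bounded by an absolute constant.

### 3.3 Analysis

**Lemma 3.3.** *If $\iota$ and $\iota'$ have disjoint images, then $\Sigma(\iota,\iota')$ is satisfied.*

*Proof.* Constraint (3) is trivial. Constraint (4) follows from Lemma 3.2, because $\lambda_{i,d}$ and $\lambda'_{i,d}$ vanish when $N_i(u,u')=0$.

Constraint (5) needs checking only when $N_i(u,u')=1$ and $N_d=\phi_i=\phi'_i=0$. In that case $y$ lies in both codewords, so $u,u'$ have the same level $j<t$ and distinct $i$-keys. Also $(\nu(y),\nu(y'))$ is an edge of color $d$ at the intersection of the two code sets. It is charged to one of its endpoints, so (5) holds.

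Finally, (6) holds because no pair of level $0$ is matched. ∎

**Lemma 3.4.** *If $\iota$ and $\iota'$ have the same image, then $\Sigma(\iota,\iota')$ has no $(2^{-50}s^{-2})$-repair.*

*Proof.* Suppose there is one, and let $\delta_0=2^{-50}$. The repair discards at most a $\delta_0$ fraction of each $V_j$ on each side. It changes each two-variable table on at most a $\delta_0$ fraction of any rectangle $V_j\times V_{j'}$ in its domain.

Call an $i$-matched pair *certified* if both elements are retained and $\tilde N_i\le0$ there. We show by downward induction on $j$ that, for every $i$, at least $99\%$ of the $i$-matched pairs of level $j$ are certified. Each element of a uniformly random such pair is uniform on $V_j$. For $j=0$ this uses the equality of the images.

At level $t$, the $i$-matched pairs have density $1/T_t\ge2^{-40}$ in $V_t\times V_t$. So the uncertified fraction is at most $2^{-10}+2\delta_0<0.01$.

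Now let $j<t$. By Markov's inequality, all but a $202\delta_0$ fraction of the $i$-matched pairs $(u,u')$ of level $j$ have two properties:

- both elements are retained;
- each of the rows $\phi_i(u,\cdot)$ and $\phi'_i(u',\cdot)$ is changed on at most $1\%$ of $V_{j+1}$.

Fix such a pair, and suppose that $\sigma=\tilde N_i(u,u')>0$.

Choose $d\in[400]$ uniformly, and then a uniform $d$-matched pair $(y,y')$ of level $j+1$. Let $\mathcal E$ be the event that $(y,y')$ is certified and $\tilde\phi_i(u,y)=\tilde\phi'_i(u',y)=0$. The elements $u,u'$ have the same $i$-codeword, so $\Pr[\mathcal E]\ge0.45-0.03=0.42$. On $\mathcal E$, constraint (5) gives
$$\tilde\lambda_{i,d}(u,u',y)+\tilde\lambda'_{i,d}(u,u',y')\ge\sigma .$$
Each of $y$ and $y'$, taken alone, is independent of $d$. Using (3) and then (4),
$$0.42\,\sigma\le\mathbb E\big[\mathbf 1_{y\text{ retained}}\,\tilde\lambda_{i,d}(u,u',y)\big]+\mathbb E\big[\mathbf 1_{y'\text{ retained}}\,\tilde\lambda'_{i,d}(u,u',y')\big]\le\frac{20+140}{400}\,\sigma=0.4\,\sigma.$$
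This is a contradiction. Hence $(u,u')$ is certified, which completes the induction.

The table $\chi$ is changed on at most a $\delta_0$ fraction of $V_0$. So some certified $1$-matched pair of level $0$ has $\tilde\chi(u)=1$. This violates (6). ∎

## 4 Encoding a system as a $k$-submodular function

Let $k\ge8$. Fix $L\subseteq[k]$ such that $|L|$ is a power of two and $k/4<|L|\le k/2$. Then $|L|\ge\max\{4,\sqrt k\}$. We call the labels in $[k]\setminus L$ *null*.

**Proposition 4.1.** *For every $\kappa$ there is an integer $C$ such that the following holds. Consider a system of degree at most $\kappa$ with $\Omega_p=L^{m_p}$ and $1\le m_p\le m$, and let $M=\sum_pm_p$. There is a function $f:[k+1]^{n_0}\to\{0,\dots,CM\}$, with $n_0\le CM$, that has these properties.*

1. *The dimension $n_0$ does not depend on the table entries. Each point $X$ specifies at most one element of each part, and $f(X)$ depends on the tables only through their entries at those elements.*
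2. *If the system is satisfied, then $f$ is monotone $k$-submodular.*
3. *Let $0<\delta<1/2$. If some nonnegative $k$-submodular $f'$ differs from $f$ on at most a $2^{-Cm}\delta$ fraction of the full points, then the system has a $\delta$-repair.*

In this section, implicit constants depend only on $\kappa$.

### 4.1 Setup

The first lemma transfers agreement from full points to points with any prescribed support. It can be viewed as a robust equality case of the self-bounding inequality that [HP26] use for junta approximation.

**Lemma 4.2** (Pinning). *Let $f:[k+1]^n\to\mathbb R$ satisfy $f(\emptyset)=0$. Suppose that replacing a null label by $\bot$ never changes $f$. Suppose also that each $\Delta_f(X,i,e)$ depends on $X$ only through a fixed set $\Gamma(e)$ of at most $\ell$ coordinates.*

*Let $f'\ge0$ be $k$-submodular and differ from $f$ on at most an $\eta$ fraction of $[k]^n$. Then for every $U\subseteq[n]$,*
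$$\Pr_{Z\in[k]^n}[f'(Z_U)\ne f(Z_U)]\le2^{\ell+3}\eta .$$

*Proof.* Reorder the coordinates so that $U$ is an initial segment. Let
$$p_e=\Pr[f'(Z)\ne f(Z)\mid Z_1,\dots,Z_e].$$
By Doob's maximal inequality, all of $p_0,\dots,p_n$ are below $2^{-\ell-3}$, except with probability at most $2^{\ell+3}\eta$. Fix such a $Z$. Since $p_n<1$, we have $f'(Z)=f(Z)$.

Fix a coordinate $e$. Choose a full labeling $Y$ of the coordinates after $e$, uniformly among those that are null on the later coordinates of $\Gamma(e)$. Also choose a uniform pair of distinct null labels $i,j$. The probability that $f'\ne f$ at one of the three points
$$(Z_{<e},Z_e,Y),\qquad(Z_{<e},i,Y),\qquad(Z_{<e},j,Y)$$
is at most $2^\ell p_e+2\cdot2^{\ell+1}p_{e-1}<1$. Fix a choice for which the functions agree at all three.

At the last two points, $f$ equals $f(Z_{<e},\bot,Y)$. Pairwise monotonicity of $f'$ therefore gives $f'(Z_{<e},\bot,Y)\le f(Z_{<e},\bot,Y)$. Hence
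$$\begin{aligned}f'(Z_{[e]})-f'(Z_{[e-1]})&\ge f'(Z_{<e},Z_e,Y)-f'(Z_{<e},\bot,Y)\\&\ge f(Z_{<e},Z_e,Y)-f(Z_{<e},\bot,Y)\\&=f(Z_{[e]})-f(Z_{[e-1]}).\end{aligned}$$
The first step is diminishing marginal gains, and the last uses the choice of $Y$.

So $(f'-f)(Z_{[e]})$ is nondecreasing in $e$. It starts at $f'(\emptyset)\ge0$ and ends at $0$, so it is always $0$. ∎

We will define $f$ by subtracting a function from a constant. For a set function $F$, its *second difference* at $Y$ in a pair of distinct elements $z,z'\notin Y$ is
$$F(Y)-F(Y+z)-F(Y+z')+F(Y+z+z').$$
Call $F$ a *deficit* if it is nonnegative and nonincreasing, and all its second differences are nonnegative. In formulas, $z$ also denotes $\mathbf 1[z\in Y]$, and $\bar z=1-z$. We use three facts.

**(D1)** Sums and products of deficits are deficits. For products, note that
$$FG(Y)-FG(Y+z)=F(Y)\,[G(Y)-G(Y+z)]+G(Y+z)\,[F(Y)-F(Y+z)]$$
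is nonnegative and nonincreasing in $Y$.

**(D2)** If $F$ is a deficit and the map $\mathrm{cl}$ preserves unions, then $F\circ\mathrm{cl}$ is a deficit. This follows from supermodularity of $F$ and the inclusion $\mathrm{cl}(Y\cap Y')\subseteq\mathrm{cl}(Y)\cap\mathrm{cl}(Y')$.

**(D3)** Let $F\ge G$ be deficits that do not involve $z$. Then $\bar zF+zG$ is nonnegative and nonincreasing. Its second differences in pairs avoiding $z$ are nonnegative. Its second difference in $z,z'$ is $(F-G)(Y)-(F-G)(Y+z')$.

### 4.2 Construction

Each part $p$ gets a block of $m_p$ *data coordinates*. There are also *control coordinates*:

- for each table $v$, a coordinate $c_v$ and a set $B_v=\{b_{v,p}:p\in S_v\}$;
- for each constraint $\gamma$, coordinates $a_\gamma,g_\gamma,h_\gamma$.

A coordinate is *on* at $X$ if its label lies in $L$. Let $Y$ be the set of coordinates that are on. Let $\mu_p$ count the coordinates of block $p$ that are not on. If $\mu_p=0$, the block specifies an element $x_p\in\Omega_p$.

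**Table terms.** Put $\alpha_v=\sum_{p\in S_v}m_p$ and $\beta_v=|S_v|\alpha_v$. Define
$$F_v=\sum_{p\in S_v}\bar b_{v,p}(\alpha_v+\mu_p),\qquad G_v=\max\Big\{\sum_{p\in S_v}\mu_p,\ v(x)\Big\}\prod_{p\in S_v}\bar b_{v,p},\qquad D_v=\bar c_vF_v+c_vG_v .$$
If some $\mu_p$ in the sum is positive, the maximum is taken to be the sum, so $v(x)$ is not needed.

When all its data coordinates are on, $D_v$ equals $\beta_v$ if none of its controls is on, and $v(x)$ if only $c_v$ is on. It equals $0$ whenever all of $B_v$ is on.

For a constraint $\gamma$, define
$$K_\gamma=\{c_v:v\in\gamma^+\},\qquad A_\gamma=\bigcup_{v\in\gamma^+}B_v\ \cup\ \{c_v:v\in\gamma^-\},\qquad\theta_\gamma=\sum_{v\in\gamma^-}\beta_v .$$
Suppose the data of $P_\gamma$ is on, and the controls that are on are exactly $K_\gamma$. Then switching on $A_\gamma$ lowers $\sum_{v\in\gamma}D_v$ by
$$\theta_\gamma+\sum_{v\in\gamma^+}v(x)-\sum_{v\in\gamma^-}v(x).\tag{7}$$

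Let $\mathrm{cl}(Y)=Y\cup\bigcup_{\gamma:\,a_\gamma\in Y}A_\gamma$, and set
$$H_v(Y)=D_v(\mathrm{cl}(Y))\prod_{\gamma:\,P_\gamma\cap S_v\ne\emptyset}\bar g_\gamma\bar h_\gamma .$$
In these terms, $a_\gamma$ acts like the whole set $A_\gamma$. Each of $g_\gamma,h_\gamma$ cancels every term that involves the data of $P_\gamma$.

**Constraint terms.** Let $W_\gamma$ be the set of controls that occur in $H_v$ for some $v\in\gamma$, other than $a_\gamma$, $g_\gamma$ and the members of $K_\gamma$. Here $a_{\gamma'}$ occurs in $H_v$ exactly when $v\in\gamma'$. Define
$$E_\gamma=\theta_\gamma\Big[\bar g_\gamma\Big(1+\sum_{z\in W_\gamma}\bar z\Big)+g_\gamma\,\bar a_\gamma\prod_{z\in W_\gamma}\bar z\Big].$$

Finally, let
$$\Phi=\sum_vH_v+\sum_\gamma E_\gamma,\qquad f(X)=\Phi(\emptyset)-\Phi(X).$$

Item 1 of Proposition 4.1 is immediate. Since the degree is bounded, both $n_0$ and $\Phi(\emptyset)$ are $O(M)$. Each coordinate occurs in $O(1)$ terms, and each term has $O(m)$ coordinates. So $f$ satisfies the hypotheses of Lemma 4.2 with $\ell=O(m)$.

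### 4.3 Analysis

*Proof of the range bound and item 2.* Fix a labeling in $L^{n_0}$ and view $\Phi$ as a function of the set $Y$. It suffices to treat such labelings, because null labels act as $\bot$.

The function $F_v$ is a deficit by (D1). The maximum in $G_v$ is a nondecreasing convex function of the number of missing data coordinates, so $G_v$ is also a deficit.

If some $b_{v,p}$ is on, then $G_v=0$. Otherwise the following hold:

- $F_v\ge\alpha_v\ge G_v$;
- switching on a data coordinate of $v$ lowers $F_v$ by $1$ and $G_v$ by at most $1$;
- switching on $b_{v,p}$ lowers $F_v$ by at least $\alpha_v$ and $G_v$ by at most $\alpha_v$.

So $F_v-G_v$ is nonnegative and nonincreasing. By (D3), $D_v$ is a deficit, and by (D1) and (D2), so is $H_v$.

By (D3), $E_\gamma$ meets all the conditions for a deficit except one: its second difference in $g_\gamma,a_\gamma$ is $-\theta_\gamma\prod_{z\in W_\gamma}\bar z$. In particular, $\Phi$ is always nonnegative and nonincreasing. So $f$ is monotone, with values in $\{0,\dots,\Phi(\emptyset)\}$.

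It remains to check the second difference of $\Phi$ in $g_\gamma,a_\gamma$ at a set $Y$ disjoint from $W_\gamma$. For $v\in\gamma$, the term $H_v$ contributes $D_v(Y)-D_v(Y\cup A_\gamma)$. Since $D_v$ is supermodular, this can only decrease when $K_\gamma$ and all the data are added to $Y$. So these terms together contribute at least (7), which is at least $\theta_\gamma$ in a satisfied system. The term $E_\gamma$ contributes $-\theta_\gamma$, and every other term contributes a nonnegative amount.

Thus $f$ has diminishing marginal gains. By Theorem 2.1 it is $k$-submodular. ∎

*Proof of item 3.* Let $\eta=2^{-Cm}\delta$.

**Step 1: fixing the control labels.** Let $U_\gamma$ consist of the data of $P_\gamma$, the controls $c_v$ and $B_v$ for $v\in\gamma$, and $a_\gamma,g_\gamma,h_\gamma$. Call a labeling in $L^{U_\gamma}$ *clean* if $f'=f$ at all of its $2^{|U_\gamma|}$ restrictions, with the other coordinates unassigned.

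Apply Lemma 4.2 to each restriction, and use $|L|>k/4$. The fraction of unclean labelings is at most $8^{|U_\gamma|}2^{\ell+3}\eta=2^{O(m)}\eta$.

Give each control an independent uniform label from $L$. Say that $\gamma$ is *spoiled* if more than a $\delta/\kappa^2$ fraction of its data tuples give unclean labelings. By Markov's inequality, this has probability at most $2^{O(m)-Cm}$. Apart from at most $\kappa^2$ constraints that share a table with $\gamma$, the other such events depend on disjoint sets of control labels. For large $C$, the Lovász Local Lemma gives labels for which no constraint is spoiled. Fix them.

Retain $x_p\in\Omega_p$ if, for every $\gamma$ with $p\in P_\gamma$, it occurs in some clean tuple for $\gamma$. Each part belongs to at most $\kappa^2$ of the sets $P_\gamma$, so at most a $\delta$ fraction is discarded. Then:

> $(\ast)$ $f'=f$ at every point that consists of controls from $U_\gamma$ and some of the coordinates of a single retained $x_p$ with $p\in P_\gamma$.

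**Step 2: the new tables.** We identify a set of labeled coordinates with the corresponding point. Write $f(A\mid B)=f(A\cup B)-f(B)$, with commas denoting unions.

For a control $z$, let $w(z)=\sum_{\gamma:\,z\in W_\gamma}\theta_\gamma$, and extend $w$ additively to sets. While all coordinates $g_\gamma$ stay off, switching on $z$ lowers $\sum_\gamma E_\gamma$ by exactly $w(z)$.

For a tuple $x$ on $S_v$, define
$$\tilde v(x)=f'(B_v\mid x,c_v)-w(B_v).\tag{8}$$
With $f$ in place of $f'$, the right side equals $v(x)$. So $\tilde v=v$ at every entry that extends to a clean tuple of a constraint containing $v$. This covers all but a $\delta$ fraction of the entries.

Directly from the construction, $f(b_{v,p}\mid x_p)=\alpha_v+w(b_{v,p})$ and $f(c_v\mid B_v)=w(c_v)$. For retained $x$, submodularity and $(\ast)$ give
$$\begin{aligned}f'(c_v\mid x)&=f'(B_v\mid x)+f'(c_v\mid x,B_v)-f'(B_v\mid x,c_v)\\&\le\sum_{p\in S_v}f'(b_{v,p}\mid x_p)+f'(c_v\mid B_v)-\tilde v(x)-w(B_v)\\&=\beta_v+w(c_v)-\tilde v(x).\end{aligned}\tag{9}$$

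**Step 3: the constraints hold.** Fix $\gamma$ and a retained tuple $x$ on $P_\gamma$, and drop the subscript $\gamma$. Submodularity, (8) and (9) give
$$f'(A\mid x,K)\le\theta+w(A)+\sum_{v\in\gamma^+}\tilde v(x)-\sum_{v\in\gamma^-}\tilde v(x).\tag{10}$$

For a lower bound, we first show that $f'$ ignores $x$ in the presence of $g$ or $h$. Take a coordinate of some $x_p$. Under $f$, each of its labels has marginal gain $0$ at the point $\{g\}$. More than half of $\Omega_p$ is retained, so some retained element has a different label in this coordinate. By $(\ast)$, both labels have marginal gain $0$ at $\{g\}$ under $f'$. By Fact 2.2, the gain stays $0$ at all points above $\{g\}$. The same argument applies to $h$.

By submodularity and $(\ast)$, it follows that
$$\begin{aligned}f'(a\mid x,K)&\ge f'(a\mid x,K,g)=f'(a\mid K,g)=\theta+w(a),\\f'(A\mid x,K,a)&\ge f'(A\mid x,K,a,h)=f'(A\mid K,a,h)=w(A),\\f'(a\mid x,K,A)&\le f'(a\mid A)=w(a).\end{aligned}$$
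The last equality in each line is an evaluation of $f$. In the first two lines, every $H_v$ with $v\in\gamma$ vanishes, and in the first, $E_\gamma$ supplies the extra $\theta$. In the third line, switching on $a$ changes no $H_v$, because $A$ is already on.

Combining the three lines,
$$f'(A\mid x,K)=f'(a\mid x,K)+f'(A\mid x,K,a)-f'(a\mid x,K,A)\ge\theta+w(A).$$
Together with (10), this shows that the new tables satisfy $\gamma$ at $x$. ∎

## 5 Proof of Theorem 1.1

Let $C$ be the constant of Proposition 4.1 for the systems of Section 3. We choose a small absolute constant $c_1>0$, and then take $r_0$ large and $\varepsilon_0$ small.

**Parameters.** Let $s$ be the largest power of two that is at most $\min\{|L|,\varepsilon^{-1/3}\}$. Set
$$m=\lfloor c_1\min\{r,\log(1/\varepsilon)\}\rfloor,\qquad R_0=\lfloor c_1r\rfloor,\qquad T=\min\{|L|^m,\ \mathrm{tow}(R_0s)\}.$$
We may assume $m\ge21$, so $T$ is a power of two larger than $2^{40}$. Put $R=\min\{R_0,t+1\}$. By (2), we have $2\le R\le t+1\le Rs$.

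Take $\Omega_\rho=L^{m_\rho}$ with $m_\rho=1+\lceil\log T_\rho/\log|L|\rceil$. Then $|\Omega_\rho|\ge sT_\rho$, as required. By (1), $m_\rho\le2+2^{-\rho}m\le 2m$, so
$$M=2\sum_\rho m_\rho\le4R+4m\le8c_1r.$$
Let $f_{\iota,\iota'}$ be the encoding of $\Sigma(\iota,\iota')$. If $c_1\le1/(8C)$, its dimension $n_0$ and its largest value are at most $r$.

**The two distributions.** In the YES distribution, $(\iota,\iota')$ is a uniform pair of injections with disjoint images. By Lemma 3.3 and Proposition 4.1, the function $f_{\iota,\iota'}$ is monotone $k$-submodular.

In the NO distribution, $(\iota,\iota')$ is a uniform pair with equal images. By Lemma 3.4 and Proposition 4.1, every nonnegative $k$-submodular function differs from $f_{\iota,\iota'}$ on more than a $2^{-2Cm-50}s^{-2}$ fraction of the full points.

Since $T\le k^m\le\mathrm{tow}(k+m)$, (2) gives $R\le k+m$, and so $n_0/k=O(m)$. The full points therefore have density at least $\exp(-n_0/k)\ge2^{-O(m)}$. The distance on the whole domain is at least $2^{-O(m)}\varepsilon^{2/3}$, which is at least $\varepsilon$ for small $c_1$.

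Now add $n-n_0$ coordinates on which the functions do not depend. YES functions stay monotone $k$-submodular. NO functions stay $\varepsilon$-far, because fixing coordinates preserves nonnegativity and $k$-submodularity.

**Indistinguishability.** By item 1 of Proposition 4.1, a query can be answered from at most one value of $\iota$ and one value of $\iota'$. So a $q$-query algorithm can be simulated with at most $2q$ distinct evaluations.

Under YES, each new evaluation returns a uniform unseen element of $[2T]$. Under NO, condition on all values so far being distinct. By symmetry, the next evaluation repeats an earlier value with probability at most $2q/(T-2q)$, and otherwise returns a uniform unseen element.

The two transcripts thus have total variation distance at most $4q^2/(T-2q)$. This is less than $1/3$ when $q\le\sqrt T/4$. Hence a correct algorithm has $q>\sqrt T/4\ge T^{1/3}$.

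If $T=|L|^m$, this gives $q\ge k^{m/6}$. Otherwise $T=\mathrm{tow}(R_0s)<|L|^m$. This forces $s<|L|$, because $\mathrm{tow}(R_0|L|)\ge2^{R_0|L|}\ge|L|^m$. So $s>\varepsilon^{-1/3}/2$, and $q\ge\log T=\mathrm{tow}(R_0s-1)$. In both cases the theorem follows for a small enough $c$. ∎

## 6 Proof of Theorem 1.2

Let $\mathcal C$ be the class to be tested, and let $h=\lceil r+\ln(16/\varepsilon)\rceil$.

### 6.1 Algorithm

We define a hypothesis $\hat f(X)$ by scanning $X$. Start with $Y=\emptyset$. For $e=1,\dots,n$, do the following.

1. Find $P=\{i\in[k]:\Delta_f(Y,i,e)>0\}$. The step is *live* if $P\ne\emptyset$, *special* if $|P|=k-1$, and a *gain* if $X_e\in P$.
2. If the step is a gain or is special, set $Y_e=X_e$.
3. Abort if there have been more than $r$ gains, more than $2(k+1)h$ live steps, or more than $6h$ special steps.

Set $\hat f(X)=0$ if the scan aborts, and $\hat f(X)=f(Y)$ otherwise.

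The tester computes $\hat f$ by exploring all possible scans. It rejects if $\hat f$ is at distance more than $\varepsilon/8$ from $\mathcal C$, which takes no further queries. Otherwise it compares $f$ and $\hat f$ on $O(1/\varepsilon)$ uniform points. It accepts if and only if they disagree on at most an $\varepsilon/2$ fraction of these points.

### 6.2 Analysis

**Query complexity.** Consider a scan that has completed $e$ steps without aborting. Its state is determined by which live steps were gains, the labels at those steps, and one bit per special step. The number of such states is at most
$$\sum_{j\le r}\binom{2(k+1)h}{j}\cdot k^r\cdot2^{6h}\le k^{2r}\,2^{O(r)}\varepsilon^{-O(1)},$$
using $(h/r)^r\le\exp(h)$. Each state costs at most $k+1$ queries. Summing over $e$ gives the stated bound, for every input $f$.

**Completeness.** Let $f\in\mathcal C$. If a label $X_e\ne\bot$ is skipped, then it is one of at least two labels outside $P$. By Fact 2.2, it has marginal gain $0$ at all points above the current $Y$. So $f(X)=f(Y)$ at the end of every scan that does not abort.

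There are never more than $r$ gains. Indeed, add only the gained labels to $\emptyset$, in order. By diminishing marginal gains, each one raises $f$ by at least $1$.

Now let $X$ be uniform. Given the past, a live step is a gain with probability at least $1/(k+1)$, and a special step with probability at least $1/3$. If each step of some kind is a gain with probability at least $p$, then the probability of seeing more than $\ell$ such steps is at most
$$\Pr[\mathrm{Bin}(\ell,p)\le r]\le2^r\exp(-p\ell/2).$$
For each of the two limits, this is at most $\exp(r-h)\le\varepsilon/16$. So $\hat f$ is within distance $\varepsilon/8$ of $f$. By a Chernoff bound, the tester accepts with probability at least $2/3$.

**Soundness.** Suppose $f$ is $\varepsilon$-far from $\mathcal C$ and $\hat f$ passes the first check. Then $f$ and $\hat f$ are at distance at least $7\varepsilon/8$. By a Chernoff bound, the tester rejects with probability at least $2/3$. ∎

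## References

[AS08] N. Alon and A. Shapira. Every monotone graph property is testable. *SIAM J. Comput.*, 2008.

[FKV13] V. Feldman, P. Kothari and J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. *COLT*, 2013.

[FMSSW07] J. Feldman, T. Malkin, R. Servedio, C. Stein and M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inform. Theory*, 2007.

[GHRU13] A. Gupta, M. Hardt, A. Roth and J. Ullman. Privately releasing conjunctions and the statistical query barrier. *SIAM J. Comput.*, 2013.

[HP26] T. Haris and D. Palit. Testing $k$-submodularity. arXiv:2606.30433, 2026.

[MSS18] A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.

[PY26] D. Palit and Y. Yoshida. Submodularity is barely testable. arXiv:2611.02374, 2026.

[RY13] S. Raskhodnikova and G. Yaroslavtsev. Learning pseudo-Boolean $k$-DNF and submodular functions. *SODA*, 2013.

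[SV14] C. Seshadhri and J. Vondrák. Is submodularity testable? *Algorithmica*, 2014.

[WŽ16] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms*, 2016.
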